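\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TCL}{\ensuremath{\mathcal{TCL}}}
\newcommand{\EUF}{\ensuremath{\mathcal{EUF}}}
\newcommand{\IDL}{\ensuremath{\mathcal{IDL}}}
\newcommand{\NUM}{\ensuremath{\mathtt{NUM}}}
\newcommand{\REG}{\ensuremath{\mathtt{REG}}}
\newcommand{\LINK}{\ensuremath{\mathtt{LINK}}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\ua}{\underline a}
\newcommand{\uc}{\underline c}
\newcommand{\ud}{\underline d}
\newcommand{\um}{\underline m}
\newcommand{\uv}{\underline v}
\newcommand{\ux}{\underline x}
\newcommand{\uy}{\underline y}
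\newcommand{\uz}{\underline z}
\newcommand{\Z}{\mathbb Z}

\begin{document}
\title{From Repairable to Irreparable Failures of\\ Modular Quantifier-Free Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a combination of theories lacks quantifier-free interpolants, the usual remedy is to add symbols while keeping quantifier-free satisfiability decidable. We show that this remedy does not always exist. We construct a finitely axiomatized, stably infinite, three-sorted theory with quantifier-free interpolation and an NP-complete satisfiability problem, whose disjoint union with a linear order, or with linear arithmetic, has no conservative extension that is both interpolating and decidable. (Decidability always refers to quantifier-free satisfiability.) We then prove that such an extension does exist for the union of any decidable interpolating theory with finitely many uninterpreted symbols, and for every decidable locally finite theory. For decidable relational theories it can be made equality interpolating. It follows that the Nelson-Oppen hypotheses alone suffice for modular interpolation, provided that functions are replaced by graphs of partial functions and interpolants may contain new symbols.
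\end{abstract}

\section{Introduction}

A model checker that refines abstractions by interpolation passes each interpolant back to a decision procedure. It therefore needs a language that is both decidable and closed under interpolation. The standard choice is the quantifier-free fragment of a combination of theories. Bruttomesso, Ghilardi and Ranise~\cite{BGR} determined when this choice works modularly. Interpolation transfers to a disjoint union of stably infinite theories if the components are \emph{strongly amalgamable} or, equivalently, \emph{equality interpolating}. An interpolating theory without this property loses interpolation as soon as a free unary predicate is added.

We start from the way their theorem is applied. Neither Presburger arithmetic nor the extensional theory of arrays satisfies its hypothesis, so both are first \emph{repaired}: the former with integer division~\cite{BKRW}, the latter with the function $\mathtt{diff}$~\cite{arrays}. Further theories have since been repaired one at a time~\cite{TW,GGKN,RR}. If decidability may be lost, a repair always exists, because iterated Skolemization eliminates all quantifiers. The reach of the modularity theorem thus depends on the following question: \emph{can interpolation always be restored without losing decidability?} If so, strong amalgamability would only be a matter of choosing the signature well.

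We show that (\emph{a}) the answer is negative, even for a union of two theories that each have quantifier-free interpolation and satisfy the hypotheses of the Nelson-Oppen method~\cite{NO}. One of them is a finitely axiomatized three-sorted theory \TCL{} whose satisfiability problem is in NP. The other can be the theory of linear orders or any of the linear arithmetics considered in~\cite{BGR}. Every extension of the union that has quantifier-free interpolants, and the same satisfiable formulae in the old signature, is undecidable. This holds whatever sorts, symbols and axioms are added (Section~\ref{sec:negative}).

We also give general conditions under which the answer is positive (Section~\ref{sec:positive}). (\emph{b}) The union of a decidable interpolating theory with finitely many uninterpreted symbols can always be repaired. So uninterpreted symbols, which detect every failure of strong amalgamation, never make it irreparable, whereas a linear order can. (\emph{c}) Every decidable locally finite theory can be repaired, and every decidable relational theory can be made equality interpolating. From (\emph{c}) we obtain a modular interpolation algorithm for any two disjoint, decidable, stably infinite one-sorted theories (Section~\ref{sec:algorithm}). Its interpolants use new symbols, and the accompanying decision procedure treats the old functions as partial. The positive results concern existence and computability; we make no claim of efficiency. Proofs are collected in Appendix~\ref{app:proofs}.

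\section{Formal Preliminaries}

Signatures are computable and have finitely many sorts. We assume that every sort has a ground term, which can be arranged by adding free constants. We write $T_\forall$ for the set of universal consequences of a theory $T$; its models are the substructures of models of $T$. We call $T$ \emph{decidable} iff $SMT(T)$, the $T$-satisfiability problem for \emph{quantifier-free} formulae, is decidable. It is \emph{stably infinite} iff every satisfiable quantifier-free formula has a model in which all sorts are infinite. A literal is \emph{flat} iff it is $f(\ux)=y$ or contains no function symbol. By naming subterms, satisfiability reduces nondeterministically, in polynomial time, to that of conjunctions of flat literals.

\medskip\noindent\textbf{Interpolation and amalgamation.}
A theory $T$ has \emph{quantifier-free interpolation} (is \emph{interpolating}) iff for all quantifier-free $A(\ux,\uy)$ and $B(\ux,\uz)$ with $A\wedge B$ unsatisfiable there is a quantifier-free $\theta(\ux)$ with $A\vdash_T\theta$ and $B\vdash_T\neg\theta$. Let $\uy\cap\uv\neq\emptyset$ abbreviate the disjunction of all well-sorted equations $y_i=v_j$. An interpolating theory is \emph{equality interpolating} iff, for quantifier-free $\delta_i(\ux,\uz_i,\uy_i)$,
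\[
\delta_1\wedge\delta_2\vdash_T\uy_1\cap\uy_2\neq\emptyset
\quad\text{implies}\quad
\delta_1\wedge\delta_2\vdash_T\uy_1\uy_2\cap\uv\neq\emptyset\ \text{ for some terms }\uv(\ux).
\]
An \emph{amalgam} of two models over a common substructure $\cA$ is a model into which both embed, by maps that agree on $\cA$. It is \emph{strong} iff the two images meet only in the image of $\cA$. We use the following results, numbered as in the arXiv version of~\cite{BGR}.
\begin{itemize}
\item[(F1)] $T$ is interpolating iff amalgams always exist (Theorem~3.2; \cite{Bacsich} for universal $T$).
\item[(F2)] $T$ is equality interpolating iff strong amalgams always exist (Theorem~4.2).
\item[(F3)] A universal theory with quantifier elimination is equality interpolating (Theorem~4.3).
\item[(F4)] For signature disjoint, stably infinite, decidable and equality interpolating $T_1,T_2$, the algorithm $\mathsf{CI}(T_1,T_2)$ computes quantifier-free interpolants for $T_1\cup T_2$ (Theorem~5.2).
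\end{itemize}
The proofs of (F1)--(F3) do not depend on the number of sorts. We use (F4) for one sort only.

We write $\EUF(\Sigma')$ for the theory with signature $\Sigma'$ and no axioms. Integer difference logic, \IDL, is the finitely axiomatized universal theory of a discrete linear order with a constant $0$ and total functions $x+1$ and $x-1$. Its models are the ordered sums of copies of $\Z$. An element is \emph{standard} iff it is a natural number $0+1+\dots+1$.

\medskip\noindent\textbf{Extensions and repairs.}
\begin{definition}
Let $T$ be a theory with signature $\Sigma$. A theory $T^*$ in a larger signature is an \emph{extension} of $T$ iff the same quantifier-free $\Sigma$-formulae are satisfiable in $T$ and in $T^*$. A \emph{repair} of $T$ is a decidable interpolating extension. A repair is \emph{strong} iff it is equality interpolating.
\end{definition}
The definition is permissive on purpose. An extension may have new sorts, its new symbols need not be definable, and it need not keep the non-universal axioms of $T$. Our negative results hold in this generality. The repairs that we construct have an additional property: every model of $T$ can be expanded to a model of the repair.

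\section{Repairs and combinations of theories}
\label{sec:negative}

An interpolant is usually not unique. To exclude all repairs, we must force undecidability for every way of choosing interpolants, including ways that are not definable. We do this with a parity obstruction in the style of Tseitin~\cite{Tseitin} and of Cai, F\"urer and Immerman~\cite{CFI}. Its building block is a pair of indistinguishable elements, like the cuff links of~\cite[Appendix~F]{BGR}.

\subsection{Twisted cuff links}

The theory \TCL{} has three sorts, \NUM, \REG{} and \LINK. Each of the first two carries its own copy of \IDL.

\medskip\noindent\textbf{Cells.}
A \emph{cell} of \emph{size} $u$ is a triple $p=(u,a,b)$ of elements of \NUM{} with $0\le a\le u$ and $0\le b\le u$. Let $g(p)$ be obtained by replacing $a$ with its cyclic successor, which is $a+1$ if $a<u$ and $0$ if $a=u$. Let $h(p)$ be obtained by doing the same to $b$. Then $g$ and $h$ are commuting permutations of the cells, defined by quantifier-free case distinctions. If $u$ is standard, the cells of size $u$ form a finite torus. Otherwise every orbit of cells of size $u$ is a copy of $\Z\times\Z$. Put $d(p)=1$ if $a=b=0$, and $d(p)=0$ otherwise.

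\medskip\noindent\textbf{Links.}
There are three functions from \LINK{} to \NUM, whose values form the \emph{location} $\loc(z)$ of a link $z$. The link is \emph{placed} iff $\loc(z)$ is a cell. There are also five functions from \LINK{} to \LINK: the \emph{twin} $z'$, and $g,h,g^{-1},h^{-1}$. For placed $z$ we require:
\begin{itemize}
\item[(L1)] $\loc(z')=\loc(z)$ and $z'\neq z$, and every $w$ with $\loc(w)=\loc(z)$ is $z$ or $z'$;
\item[(L2)] $\loc(f(z))=f(\loc(z))$ and $f^{-1}(f(z))=z$, for $f\in\{g,h,g^{-1},h^{-1}\}$;
\item[(L3)] $g(h(z))\neq h(g(z))$ iff $d(\loc(z))=1$.
\end{itemize}
So an orbit of cells carries either no link, or two links at each cell. In the latter case $g$ and $h$ are bijections between pairs of twins, and hence commute with the twin function. Choose one link $\ell(p)$ at each cell of such an orbit. For $f\in\{g,h\}$ put $s_f(p)=0$ if $f(\ell(p))=\ell(f(p))$, and $s_f(p)=1$ otherwise. Then (L3) says exactly that
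\begin{equation}\label{eq:parity}
s_g(p)+s_h(g(p))+s_h(p)+s_g(h(p))=d(p)\pmod 2 .
\end{equation}
These equations are solvable on a plane, but not on a finite torus (Lemma~\ref{lem:covers}).

\medskip\noindent\textbf{Runs.}
Fix a deterministic register machine~\cite{Minsky} with initial state $\mathit{in}$ and halting states $\mathit{acc}$ and $\mathit{rej}$. An instruction either increments a register, or tests it for zero and decrements it if it is not zero. Started on $(e,0,\dots,0)$, the machine accepts if the $e$-th program outputs $1$ on input $e$, rejects if it outputs $0$, and otherwise does not halt. No computable set contains all rejected inputs and no accepted one.

The one-step relation $(q,\uc)\Rightarrow(q',\ud)$ is a quantifier-free formula over \REG. For each state $q$ there is a predicate $F_q(u,t,\uc)$, where the size $u$ and the time $t$ have sort \NUM. Finally, there is a function $k$ with values in \LINK. The remaining axioms are:
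\begin{itemize}
\item[(M1)] $F_q(u,t,\uc)$ implies $0\le t\le u$;
\item[(M2)] $F_q(u,t,\uc)$ and $(q,\uc)\Rightarrow(q',\ud)$ imply $F_{q'}(u,t+1,\ud)$;
\item[(M3)] if $F_{\mathit{acc}}(u,t,\uc)$ holds and $(u,a,b)$ is a cell, then $\loc(k(u,t,\uc,a,b))=(u,a,b)$.
\end{itemize}
An accepting run thus puts links on all cells of size $u$. A rejecting run allows $u$ to be standard. Although it simulates a universal machine, the theory is well behaved.

\begin{theorem}\label{thm:tcl}
\TCL{} is finitely axiomatized, universal and stably infinite. It has quantifier-free interpolation, and $SMT(\TCL)$ is NP-complete.
\end{theorem}

\subsection{Irreparability of quantifier-free interpolation}

A linear order on links selects the smaller link at each cell. In an interpolating extension, the corresponding bits $s_g(p)$ and $s_h(p)$ must be expressed by quantifier-free formulae in $p$. These formulae also have truth values at cells without links. Asking whether those values can violate~\eqref{eq:parity} then distinguishes rejection from acceptance.

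\begin{theorem}\label{thm:main}
Let $S$ be a consistent theory that shares with \TCL{} only the sort \LINK, and proves that a predicate $\prec$ is a strict linear order on that sort. Then $\TCL\cup S$ has no repair.
\end{theorem}

We may take for $S$ the theory of linear orders, or any of the arithmetics $\mathcal{LAR}$, \IDL, $\mathcal{UTVPI}$ and $\mathcal{LAI}$ of~\cite{BGR}. All of them are decidable, stably infinite and equality interpolating. In these cases $\TCL\cup S$ is decidable by the many-sorted Nelson-Oppen method~\cite{TZ}.

\begin{corollary}
There are two signature disjoint, stably infinite, decidable and interpolating theories, one of them equality interpolating, whose union is decidable but has no repair.
\end{corollary}

In particular, one expects that \TCL{} cannot be brought within the scope of (F4) by enlarging its signature. A direct argument confirms this.

\begin{proposition}\label{prop:nostrong}
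\TCL{} has no strong repair.
\end{proposition}

We can also say exactly how much undecidability is unavoidable. A Turing degree is a \emph{PA degree} iff it computes a consistent completion of Peano arithmetic. Such degrees are not computable, but some lie strictly below the halting problem~\cite{JS}.

\begin{proposition}\label{prop:degree}
For every decidable theory $T$ and every PA degree $\mathbf d$, there is an equality interpolating extension of $T$ whose SMT problem is computable in $\mathbf d$. Conversely, for $S$ as in Theorem~\ref{thm:main}, the SMT problem of every interpolating extension of $\TCL\cup S$ has PA degree.
\end{proposition}

\section{Repairs and algebraic elements}
\label{sec:positive}

Let $W$ be a universal theory. A quantifier-free formula $\delta(\ux,y)$ is \emph{$m$-bounded} iff $W$ proves that for each $\ux$ it has at most $m$ solutions $y$. An element is \emph{algebraic} over a set iff it solves a bounded formula with parameters from that set. Only algebraic elements obstruct strong amalgamation (Lemma~\ref{lem:apart}), so it is natural to name them by new functions. Proposition~\ref{prop:nostrong} shows that naming all of them can destroy decidability. We therefore name only those that carry a mark.

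Let $\Sigma'$ be a finite set of free symbols over the sorts of $W$, and fix a ground term $c$ of each sort. The theory $W^\natural$ adds to $W\cup\EUF(\Sigma')$ a unary predicate $D$ (`marked') and a binary predicate $\sqsubset$ on each sort. It also adds functions $k_1(\ux),\dots,k_m(\ux)$ for each $m\geq1$ and each $m$-bounded formula $\delta(\ux,y)$ of $W$. Its new axioms say:
\begin{itemize}
\item[(N1)] $\sqsubset$ is a strict linear order on the marked elements, and is false elsewhere;
\item[(N2)] on tuples with an unmarked component, the predicates of $\Sigma'$ are false and the functions of $\Sigma'$ take the value $c$;
\item[(N3)] for some $j\le m$, the values $k_1(\ux)\sqsubset\dots\sqsubset k_j(\ux)$ are exactly the marked solutions of $\delta(\ux,y)$, and $k_{j+1}(\ux)=\dots=k_m(\ux)=c$.
\end{itemize}
These axioms are equivalent to universal sentences. Given the marks and their order, (N3) determines the functions $k_i$ uniquely. Call a theory \emph{relational} iff it has no function symbols other than finitely many constants.

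\begin{lemma}\label{lem:naming}
Let $W$ be universal, decidable and interpolating.
\begin{itemize}
\item[(i)] Every model of $W\cup\EUF(\Sigma')$ expands to a model of $W^\natural$ in which all elements are marked.
\item[(ii)] $W^\natural$ is decidable and interpolating.
\item[(iii)] If $W$ is relational and $\Sigma'$ is empty, then $W^\natural$ together with the axioms $\forall x.D(x)$ is decidable and equality interpolating.
\end{itemize}
\end{lemma}

\subsection{Repairs at work}

The first consequence contrasts with Theorem~\ref{thm:main}. A free symbol can take the same default value on two twins, whereas an order must distinguish them.

\begin{theorem}\label{thm:euf}
Let $T$ be decidable and interpolating, and let $\Sigma'$ be a finite set of free symbols over its sorts. Then $T\cup\EUF(\Sigma')$ has a repair.
\end{theorem}

The second consequence assumes no interpolation property. Call $T$ \emph{locally finite} iff it has finitely many function symbols and all finitely generated substructures of its models are finite. Relational theories are locally finite.

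\begin{theorem}\label{thm:locfin}
Every decidable locally finite theory $T$ has a repair. If $T$ is relational, it has a strong repair. In both cases the repair is universal, and every model of $T$ expands to a model of it.
\end{theorem}

\noindent\textbf{Examples.}
Theorem~\ref{thm:euf} applies to algebraically closed fields, to Presburger arithmetic with congruence predicates, and to \TCL, none of which is strongly amalgamable. The first part of Theorem~\ref{thm:locfin} applies to distributive lattices and to extensional arrays. (Finitely many arrays, indices and elements generate no new index, finitely many elements and, by extensionality, finitely many arrays.) The second part applies to every finite set of function-free universal axioms, and to the universal theories of acyclic digraphs and of planar graphs.

\subsection{A comparison with the necessity theorem of~\cite{BGR}}

By~\cite[Theorem~3.5]{BGR}, an interpolating theory $T$ is equality interpolating iff its union with a free unary predicate is interpolating. This equivalence fails when both sides are read up to repair. The union of \TCL{} with a free unary predicate has a repair by Theorem~\ref{thm:euf}, while \TCL{} has no strong repair by Proposition~\ref{prop:nostrong}. Hence a combination can be repairable although its components cannot be made equality interpolating one by one. Theorem~\ref{thm:main} shows that it can also be irreparable.

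\section{An interpolation algorithm for Nelson-Oppen combinations}
\label{sec:algorithm}

In this section theories have one sort. Every theory becomes relational when its functions are replaced by their graphs. This drops the requirement that functions be total, but does not change which flat formulae are satisfiable. We use this to supply (F4) with components that meet its hypotheses.

Let $T$ be decidable. The relational theory $T^\flat$ has the predicates of $T$, a predicate $G_f$ for each function symbol $f$ of $T$, and one free constant $c$. Its axioms are the universal sentences without $c$ that become $T$-valid when $G_f(\ux,y)$ is read as $f(\ux)=y$. It is decidable, so Theorem~\ref{thm:locfin} gives it a strong repair.

That repair need not be stably infinite, so we pad it. A model of $T^\diamond$ consists of a model of the repair, called the \emph{core} and named by a new predicate $E$, together with any set of further elements. On tuples with a component outside the core, all predicates are false and all functions take the value $c$.

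Let $\phi$ be a quantifier-free formula of $T_1\cup T_2$. To obtain $\phi^\diamond$, name each non-variable subterm by a fresh variable, conjoin the defining equations written with the predicates $G_f$, and conjoin $E_1(x)\wedge E_2(x)$ for every variable $x$. Different formulae receive different fresh variables.

\begin{theorem}\label{thm:algorithm}
Let $T_1,T_2$ be signature disjoint, stably infinite and decidable one-sorted theories.
\begin{itemize}
\item[(i)] $T_1^\diamond$ and $T_2^\diamond$ are signature disjoint, stably infinite, decidable and equality interpolating.
\item[(ii)] $\phi$ is $T_1\cup T_2$-satisfiable iff $\phi^\diamond$ is $T_1^\diamond\cup T_2^\diamond$-satisfiable.
\item[(iii)] Every model $\cM$ of $T_1\cup T_2$ has an expansion $\cM^\diamond$ satisfying $T_1^\diamond\cup T_2^\diamond$ with the following property. For every $T_1\cup T_2$-unsatisfiable quantifier-free pair $A,B$, the algorithm $\mathsf{CI}(T_1^\diamond,T_2^\diamond)$, run on $A^\diamond,B^\diamond$, returns a quantifier-free $\theta$ in the variables shared by $A$ and $B$ such that $A\to\theta$ and $B\to\neg\theta$ are valid in $\cM^\diamond$.
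\end{itemize}
\end{theorem}

Interpolants can therefore be conjoined with further translated formulae, tested for satisfiability and interpolated again, all in one decidable theory. These tests do not assume that the $G_f$ are total, so a formula containing new symbols may be satisfiable only with partial functions. This is why the construction is not a repair of $T_1\cup T_2$.

\section{Conclusion and Related Work}

Decidability and interpolation are not always compatible in a combination of theories, even when they are in each component. They can be reconciled for free symbols over an interpolating theory, for locally finite theories, and in general when functions are allowed to be partial.

The closest work is~\cite{BGR}, which fixes the signature and characterizes modularity. Kapur, Majumdar and Zarba~\cite{KMZ} show that interpolants exist for recursively enumerable theories when quantifiers are allowed, without a guarantee of decidability. Brillout, Kroening, R\"ummer and Wahl~\cite{BKRW} repair Presburger arithmetic with free symbols by means of guarded quantifiers, and also encode functions by their graphs. Theorem~\ref{thm:euf} gives a repair for every decidable interpolating theory in place of arithmetic. Totla and Wies~\cite{TW} and Sofronie-Stokkermans~\cite{SS} give criteria for interpolation in local extensions, and our decision procedure for $W^\natural$ is an instantiation argument of the kind used there. The functions in (N3) resemble the iterated $\mathtt{diff}$ operators of~\cite{GGKN,RR}.

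Repairing interpolation has also been studied for logics~\cite{ABM}. Ten Cate and Comer~\cite{tCC} prove, under closure assumptions, that the two-variable fragment has no decidable extension with Craig interpolation. They interpolate over relation symbols, and their proof uses entailments whose interpolant is unique. In Theorem~\ref{thm:main} the interpolants are unconstrained on cells without links, and every choice of them leads to undecidability. Carai, Kurtzhals and Moraschini~\cite{CKM} study \emph{Beth companions}, which add implicitly definable operations to a class of algebras, and show that these need not exist. Our extensions are not restricted to definable operations, and the obstruction is computational. Known impossibility results for theory combination~\cite{TPZ} concern undecidable unions, whereas the unions in our corollary are decidable.

The theory \TCL{} was built for its purpose, and we know of no irreparable theory that arises in practice. We also leave open which theories can replace $\EUF(\Sigma')$ in Theorem~\ref{thm:euf}, and whether every decidable locally finite theory has a strong repair.

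\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:negative}}

An orbit of cells of nonstandard size is a copy of $\Z\times\Z$. A \emph{rectangle} is a product of two finite or infinite intervals in such a copy. A \emph{cover} of a rectangle $R$ consists of two twin links at each cell of $R$, with bijections $g,h$ between the pairs at neighbouring cells, satisfying (L3) on every unit square contained in $R$. An \emph{isomorphism} of covers is a bijection that preserves locations and commutes with $g$ and $h$. If a model of \TCL{} has a link on such an orbit, its links on that orbit form a cover.

\begin{lemma}\label{lem:covers}
\begin{itemize}
\item[(i)] If $u$ is standard, no functions $s_g,s_h$ satisfy~\eqref{eq:parity} at all cells of size $u$. Hence no placed link in a model of \TCL{} has standard size.
\item[(ii)] Every orbit of nonstandard size has a cover.
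\item[(iii)] Any two covers of a rectangle are isomorphic.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Add the equations for the finitely many cells of size $u$. Since $g$ and $h$ permute these cells, each $s_f(p)$ occurs twice on the left. The right-hand sides add up to $1$.

(ii) Take the links $(p,i)$ with $i\in\Z_2$, and put $f(p,i)=(f(p),i+s_f(p))$. Here $s_g=0$, and $s_h(u,a,b)=1$ iff $b=0$ and $a$ is standard and positive. As $u$ is nonstandard, $s_h(p)\neq s_h(g(p))$ holds exactly when $a=b=0$, which is~\eqref{eq:parity}. We call this the \emph{basic cover}.

(iii) Choose links $\ell(p)$ and $\tilde\ell(p)$ in the two covers, with associated bits $s_f$ and $\tilde s_f$. The function $s_f+\tilde s_f$ on the edges of $R$ sums to zero around each unit square. Every closed path in $R$ is a sum of unit squares modulo $2$, so the function sums to zero along it. Summing along paths from a base point gives $\beta:R\to\Z_2$ with $s_f(p)+\tilde s_f(p)=\beta(p)+\beta(f(p))$. Send $\ell(p)$ to $\tilde\ell(p)$ if $\beta(p)=0$, and to its twin otherwise. This defines an isomorphism.
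\end{proof}

\begin{lemma}\label{lem:amalgam}
Any two models $\cM_1,\cM_2$ of \TCL{} have an amalgam over a common substructure $\cA$.
\end{lemma}
\begin{proof}
Assume that their supports meet in that of $\cA$. In the sorts \NUM{} and \REG, the support of $\cA$ is a union of whole copies of $\Z$. In each of these sorts take the union of the two supports, and order its copies of $\Z$ by a linear order extending both given ones. Let $F_q$ be the union of $F_q^{\cM_1}$ and $F_q^{\cM_2}$. Its restriction to $\cM_i$ is $F_q^{\cM_i}$, because a tuple lying in both models lies in $\cA$. Axioms (M1) and (M2) hold, since the successor of a tuple of $\cM_i$ lies in $\cM_i$.

For \LINK{} start with the union of the two supports. Suppose that both models have links on the same orbit. Then the orbit consists of cells of $\cA$. If $\cA$ has a link on it, then $\cA$ contains the whole cover, and the two models share it. Otherwise identify the two covers by an isomorphism (Lemma~\ref{lem:covers}(iii)). This respects all functions with an argument of sort \LINK, and identifies no two links of the same model. Add the basic cover on every orbit of nonstandard size that still has no link, and add one unplaced link. Now (L1)--(L3) hold.

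Define $k$ as in $\cM_i$ on tuples from $\cM_i$. On any other tuple $(u,t,\uc,a,b)$, let $k$ return a placed link at $(u,a,b)$ if there is one, and the new unplaced link otherwise. To check (M3), suppose that $F_{\mathit{acc}}(u,t,\uc)$ holds and $(u,a,b)$ is a cell. If all arguments of $k$ lie in one $\cM_i$, then (M3) is inherited from it. Otherwise, the model in which $F_{\mathit{acc}}(u,t,\uc)$ holds has a link at $(u,0,0)$. So $u$ is nonstandard, and there is a link at $(u,a,b)$.
\end{proof}

\begin{lemma}\label{lem:np}
$SMT(\TCL)$ is in NP.
\end{lemma}
\begin{proof}
Let $\phi$ be a conjunction of flat literals. Add variables and literals naming the zero of each numeric sort and the location of each link variable. Guess which variables are equal and merge them. We now look for a model in which the $n$ variables have distinct values; we call these values \emph{named}. Guess a structure $\cM^*$ of the following form.
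\begin{itemize}
\item The \NUM-variables are ordered and divided into consecutive \emph{blocks}. The sort \NUM{} is an ordered sum of copies of $\Z$, one for each block, and each block fills an interval of its copy.
\item The sort \REG{} is $\Z$, and its named elements have absolute value at most $n(n+1)$.
\item The placed links form the basic covers of all orbits of nonstandard size. A link variable whose location is a cell names one of the two links there; the guess is rejected if there are none. Each other link variable names a separate unplaced link. There is one more unplaced link, $*$.
\item The values of $k$, and of the functions from unplaced links to links, are as prescribed by the literals of $\phi$. Where nothing is prescribed, $k(u,t,\uc,a,b)$ is a placed link at $(u,a,b)$ if there is one, and every other value is $*$.
\item The $F_q$ are the least relations that contain the tuples required by the positive literals of $\phi$ and satisfy (M2). Thus each positive literal starts one \emph{run}.
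\end{itemize}
Such a structure has a description of polynomial size, and satisfies (L1)--(L3) and (M2). It is a model of \TCL{} and $\phi$ iff the following conditions hold:
\begin{itemize}
\item[(1)] each run starts with $0\le t\le u$, and halts by time $u$ if $t$ and $u$ are in the same block;
\item[(2)] no run with standard $u$ accepts;
\item[(3)] the prescribed values of $k$ obey (M3), and the literals of $\phi$ are true.
\end{itemize}
Indeed, (1) is equivalent to (M1), and (2) ensures (M3) at the values of $k$ that are not prescribed. A run has a named time only during its first $n$ steps. Given (1), a run with standard $u$ has fewer than $n$ steps. So the conditions can be checked in polynomial time by simulating $n$ steps of each run.

It remains to show that some guess succeeds if $\phi$ has a model $\cM$ with distinct named values. Let the blocks be the maximal sets of consecutive named elements of \NUM{} in $\cM$. This preserves the order and the successor relation among named elements. A named element that is standard in $\cM^*$ is standard in $\cM$. In \REG, shrink to $n+1$ every gap between neighbouring named values that exceeds $n+1$. This preserves the order, and the truth value of every equation $c+j=c'$ with $c,c'$ named and $|j|\le n$.

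Let $u$ be the size of a named placed link. It is nonstandard in $\cM$ by Lemma~\ref{lem:covers}(i), and hence in $\cM^*$. The named elements of $[0,u]$ split into maximal finite paths under the cyclic successor, and these paths are the same in both structures. So the cells of size $u$ with named coordinates split into the same finite rectangles, with the same function $d$. On each rectangle that carries a named link, transfer the named links to the basic cover by Lemma~\ref{lem:covers}(iii). A literal $f(z)=w$ or $z'=w$ with $z$ placed concerns a single rectangle, so it remains true. Named unplaced links keep their locations. The prescribed function values do not conflict, since they hold in $\cM$.

During its first $n$ steps, each run passes through the same states, and changes the registers by the same amounts, in $\cM^*$ and in $\cM$. Hence every tuple of named elements in $F_q^{\cM^*}$ corresponds to a tuple in $F_q^{\cM}$. This gives the negative $F$-literals, and (M3) at the prescribed values of $k$, so (3) holds. Condition (1) follows from (M1) and (M2) in $\cM$. A run violating (2) would also accept in $\cM$, and would produce there a link of standard size.
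\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tcl}]
The axioms are finitely many and universal. The sorts \NUM{} and \REG{} are always infinite, and unplaced links can be added to any model, so \TCL{} is stably infinite. Interpolation follows from Lemma~\ref{lem:amalgam} and (F1). Membership in NP is Lemma~\ref{lem:np}. Hardness holds already for Boolean combinations of equations $x=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be an interpolating extension of $\TCL\cup S$. It proves the axioms of \TCL{} and the order axioms for $\prec$, since these are universal. For $f\in\{g,h\}$ and a triple of variables $p$, consider
\begin{align*}
A_f(p,z)&\ \equiv\ p\text{ is a cell}\ \wedge\ \loc(z)=p\ \wedge\ z\prec z'\ \wedge\ f(z)'\prec f(z),\\
B_f(p,w)&\ \equiv\ p\text{ is a cell}\ \wedge\ \loc(w)=p\ \wedge\ w\prec w'\ \wedge\ f(w)\prec f(w)'.
\end{align*}
By (L1), these formulae together imply $z=w$, so their conjunction is unsatisfiable. Let $\theta_f(p)$ be an interpolant. On an orbit that carries links, let $\ell(p)$ be the smaller link at $p$. Then $A_f(p,\ell(p))$ holds if $s_f(p)=1$, and $B_f(p,\ell(p))$ holds if $s_f(p)=0$. So on that orbit $s_f(p)$ is the truth value of $\theta_f(p)$.

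Let $\mathit{Bad}(p)$ be a quantifier-free formula stating that~\eqref{eq:parity} fails at $p$ when each $s_f$ is read as the truth value of $\theta_f$. We have just seen that $\mathit{Bad}$ is false at every cell that carries a link. For a natural number $e$, put
\[
\chi_e\ \equiv\ F_{\mathit{in}}(u,0,e,0,\dots,0)\ \wedge\ (u,a,b)\text{ is a cell}\ \wedge\ \mathit{Bad}(u,a,b).
\]
The formula $\mathit{Bad}$ does not depend on $e$, so the map $e\mapsto\chi_e$ is computable.

Suppose that the machine accepts $e$. In any model of $U$, the first conjunct and (M2) give $F_{\mathit{acc}}(u,t,\uc)$ for some $t,\uc$. By (M3), every cell of size $u$ carries a link. Hence $\chi_e$ is unsatisfiable.

Suppose that the machine rejects $e$ after $n$ steps. Interpret \NUM{} and \REG{} as $\Z$, and let the $F_q$ consist of this run with $u=n$. Take the links from a model of $S$, and make all of them unplaced. This is a model of $\TCL\cup S$ satisfying $F_{\mathit{in}}(n,0,e,0,\dots,0)$. As $U$ is an extension, this formula also holds in some model of $U$. There, by Lemma~\ref{lem:covers}(i), the truth values of $\theta_g,\theta_h$ violate~\eqref{eq:parity} at some cell of size $n$. Hence $\chi_e$ is satisfiable.

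The set of those $e$ for which $\chi_e$ is $U$-satisfiable thus contains all rejected inputs and no accepted one. It is not computable, so $U$ is not decidable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nostrong}]
Let $U$ be an equality interpolating extension of \TCL. Let $\delta(p,z,w)$ say that $p$ is a cell, $\loc(z)=p$ and $w=z'$. By (L1), $\delta(p,z_1,w_1)\wedge\delta(p,z_2,w_2)$ entails $z_1w_1\cap z_2w_2\neq\emptyset$. So there are terms $\uv(p)$ of sort \LINK{} such that $\loc(v_i(p))=p$ for some $i$ whenever the cell $p$ carries a link. Consider
\[
F_{\mathit{in}}(u,0,e,0,\dots,0)\ \wedge\ \bigwedge\nolimits_i\loc(v_i(u,0,0))\neq(u,0,0).
\]
If $e$ is accepted, this is unsatisfiable by (M1)--(M3). If $e$ is rejected after $n$ steps, the first conjunct is satisfiable with $u=n$ as above, and the second then holds by Lemma~\ref{lem:covers}(i). So $U$ is not decidable.
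\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
A degree is a PA degree iff it computes a member of every nonempty $\Pi^0_1$ class of sets, iff it computes a set separating the programs that output $0$ on their own index from those that output $1$~\cite{Soare}. The second claim therefore follows from the proof of Theorem~\ref{thm:main}.

For the first, let $T'$ be obtained from $T_\forall$ by adding, in $\omega$ rounds, a function $s_\phi$ and the axiom $\phi(\ux,y)\to\phi(\ux,s_\phi(\ux))$ for each quantifier-free $\phi$. Then $T'$ is a computably axiomatized universal extension of $T$ with quantifier elimination. Consider the deductively closed sets of sentences that contain $T'$ and contain no universal sentence in the signature of $T$ that lies outside $T_\forall$. Since $T$ is decidable, they form a $\Pi^0_1$ class, and the deductive closure of $T'$ belongs to it. So $\mathbf d$ computes a member $U$, and hence computes $SMT(U)$. By construction $U$ is an extension of $T$. It has quantifier elimination and is axiomatized by $T'$ and ground sentences. It is therefore equality interpolating by (F3).
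\end{proof}

\subsection{Proofs for Section~\ref{sec:positive}}

The next lemma is a quantifier-free form of a classical fact about amalgams~\cite[Section~6.4]{Hodges}. We derive it from Neumann's separation lemma~\cite{Neumann}: if a group acts on a set with no finite orbit, and $\Delta,\Gamma$ are finite subsets, then $\gamma\Delta\cap\Gamma=\emptyset$ for some group element $\gamma$.

\begin{lemma}\label{lem:apart}
Let $W$ be universal and interpolating, and let $\cM_1,\cM_2$ be models with a common substructure $\cA$. They have an amalgam in which, for $i=1,2$, every element of $\cM_i$ that is algebraic over $\cM_{3-i}$ is algebraic over $\cA$.
\end{lemma}
\begin{proof}
Let $B_i$ be the set of elements of $\cM_i$ that are not algebraic over $\cA$. By compactness it suffices to satisfy $W$ and the diagrams of both models, with shared names for $\cA$, together with finitely many sentences
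\[
\neg\delta_j(\um_j,b_j)\quad(\um_j\text{ in }\cM_1,\ b_j\in B_2),\qquad
\neg\delta'_l(\um'_l,b'_l)\quad(\um'_l\text{ in }\cM_2,\ b'_l\in B_1),
\]
where the $\delta_j$ and $\delta'_l$ are bounded.

Take any amalgam, by (F1). Let $b$ be one of the $b_j$ or $b'_l$. No formula in its quantifier-free type over $\cA$ is bounded. By compactness, some model containing $\cA$ has infinitely many realizations of this type. Amalgamating over $\cA$ again, we may assume that they all lie in our amalgam. Each realization $b^*$ gives an isomorphism between substructures that fixes $\cA$ and sends $b$ to $b^*$.

By (F1), an isomorphism between two substructures of a model extends to an embedding of the whole model into a larger one. Apply this repeatedly to all the above isomorphisms and their inverses, and take the union of the resulting chain. We obtain a model $\cN$ in which all of them extend to automorphisms. Let $G$ be the group of automorphisms of $\cN$ that fix $\cA$ pointwise, and let $\Omega$ be the union of its infinite orbits. All $b_j$ and $b'_l$ lie in $\Omega$.

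Let $\Delta$ consist of the $b'_l$ and the solutions in $\Omega$ of the formulae $\delta_j(\um_j,y)$. Let $\Gamma$ consist of the $b_j$ and the solutions in $\Omega$ of the formulae $\delta'_l(\um'_l,y)$. Both sets are finite. Choose $\gamma\in G$ with $\gamma\Delta\cap\Gamma=\emptyset$. Embed $\cM_1$ by $\gamma$ and $\cM_2$ by inclusion. If $\delta_j(\gamma\um_j,b_j)$ held, then $b_j$ would lie in $\gamma\Delta\cap\Gamma$. If $\delta'_l(\um'_l,\gamma b'_l)$ held, then $\gamma b'_l$ would. So all the required sentences are true.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:naming}]
For (i), mark all elements, order each sort, and define the $k_i$ by (N3).

\emph{Decidability in (ii).} Boundedness is decidable, so the signature of $W^\natural$ is computable. Let $\phi$ be a conjunction of flat literals. For each literal $k_i(\ux)=y$, add literals naming all of $k_1(\ux),\dots,k_m(\ux)$ by fresh variables. Let $X$ be the resulting set of variables. Let $\phi^+$ be obtained by conjoining the instances of (N1) and (N2) over $X$, and the instance of (N3) for each of these $\delta$ and $\ux$, with its inner universal quantifier restricted to $X$. We claim that $\phi$ is $W^\natural$-satisfiable iff $\phi^+$ is satisfiable in $W$ with all new symbols treated as free. The latter is decidable by Ackermann's reduction.

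One direction is clear. For the other, take a model of $W$ satisfying $\phi^+$. Unmark every element that is not the value of a variable in $X$. Restrict $\sqsubset$ to the marked elements, reset the symbols of $\Sigma'$ as (N2) demands, and define the $k_i$ by (N3). This gives a model of $W^\natural$. All marked elements are now values of variables, so the instances in $\phi^+$ guarantee that no literal of $\phi$ changes its truth value.

\emph{Interpolation in (ii).} Let $\cM_1,\cM_2$ be models of $W^\natural$ with a common substructure $\cA$. By (N3), a marked element of $\cM_i$ that is algebraic over $\cA$ lies in $\cA$. Let $\cN$ be the amalgam of the $W$-reducts given by Lemma~\ref{lem:apart}, and regard both reducts as substructures of it. Then:
\begin{quote}
$(\dagger)$ an element that is marked in $\cM_i$ and algebraic over $\cM_{3-i}$ lies in $\cA$.
\end{quote}
Since $x=y$ is bounded, an element common to both models and marked in one of them lies in $\cA$. Mark an element of $\cN$ iff it is marked in $\cM_1$ or in $\cM_2$. This induces the original marks on each $\cM_i$, and the elements marked in both are the marked elements of $\cA$.

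Extend the two orders to a linear order on the marked elements of $\cN$. Interpret the symbols of $\Sigma'$ as in $\cM_i$ on tuples that are entirely marked in $\cM_i$, and by the defaults of (N2) on all other tuples. This is well defined, because a tuple marked in both models lies in $\cA$, and it agrees with each $\cM_i$. Define the $k_i$ by (N3). If $\ua$ lies in $\cM_i$, then by $(\dagger)$ the formula $\delta(\ua,y)$ has the same marked solutions in $\cN$ as in $\cM_i$, in the same order. So the functions in (N3) also agree with those of $\cM_i$. Thus $\cN$ is an amalgam for $W^\natural$, and (F1) applies.

\emph{Part (iii).} In the decision procedure, add variables naming the constants of $W$, and the literals $D(x)$ for all $x\in X$. Before redefining the new symbols, restrict the model of $W$ to the values of $X$. This is a substructure, as $W$ is relational, and all its elements are marked. In the amalgamation argument, restrict $\cN$ to the union of the two supports. All its elements are then marked, and the amalgam is strong by $(\dagger)$. Now (F2) applies.
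\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euf}]
The theory $W=T_\forall$ has the same quantifier-free entailments as $T$, so it is decidable and interpolating. Every model of $W\cup\EUF(\Sigma')$ embeds in a model of $T\cup\EUF(\Sigma')$, since free symbols can be extended arbitrarily. By Lemma~\ref{lem:naming}(i), $W^\natural$ is therefore an extension of $T\cup\EUF(\Sigma')$. By Lemma~\ref{lem:naming}(ii), it is a repair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locfin}]
Put $W_0=T_\forall$. Given $W_n$, consider each pair of quantifier-free formulae $A(\ux,\uy)$, $B(\ux,\uz)$ in its signature whose conjunction is $W_n$-unsatisfiable. For each such pair add a new predicate $P_{AB}(\ux)$ with the axioms
\[
A(\ux,\uy)\to P_{AB}(\ux),\qquad B(\ux,\uz)\to\neg P_{AB}(\ux).
\]
Call the result $W_{n+1}$, and let $W$ be the union of the $W_n$. Every model of $W_n$ expands to one of $W_{n+1}$, by interpreting $P_{AB}$ as $\exists\uy.A$. Hence it expands to a model of $W$, and $W$ is an extension of each $W_n$ and of $T$. A $W$-unsatisfiable pair lies in the signature of some $W_n$, is $W_n$-unsatisfiable, and has the interpolant $P_{AB}$. So $W$ is interpolating.

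For decidability, we first compute a bound on the size of a substructure generated by a tuple $\ux$. Search for $j$ such that $T$ proves that every term in $\ux$ of depth $j+1$ equals some term of depth at most $j$. This is a quantifier-free statement. By compactness and local finiteness, it is provable for some $j$.

Given a quantifier-free $\chi(\ux)$, let $\Sigma_\chi$ be the least signature that contains all function symbols and the symbols of $\chi$, and contains the symbols of $A$ and $B$ whenever it contains $P_{AB}$. It is finite. We claim that $\chi$ is $W$-satisfiable iff it is satisfiable in a $\Sigma_\chi$-structure $\mathcal B$ within the computed bound such that:
\begin{itemize}
\item $\mathcal B$ satisfies the axioms of the predicates $P_{AB}$ in $\Sigma_\chi$;
\item the diagram of $\mathcal B$, restricted to the symbols of $T$, is $T$-satisfiable.
\end{itemize}
For necessity, take the substructure generated by a tuple satisfying $\chi$. For sufficiency, embed the reduct of $\mathcal B$ in a model of $T$ and inherit the missing predicates of $T$. This gives a model of $W_0$. Then interpret each missing $P_{AB}$ as $\exists\uy.A$, level by level. By induction on $n$, the result satisfies every $W_n$.

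The criterion is decidable. Whether a given $P_{AB}$ belongs to the signature is an instance of the same problem at a lower level, so the signature is computable by recursion. Thus $W$ is a repair of $T$. If $T$ is relational, so is $W$, and Lemma~\ref{lem:naming}(i) and (iii) give a strong repair with the stated properties.
\end{proof}

\subsection{Proofs for Section~\ref{sec:algorithm}}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
By the choice of its axioms, a quantifier-free formula is $T^\flat$-satisfiable iff its reading is $T$-satisfiable, with $c$ treated as a variable. So $T^\flat$ is decidable, and $T^\diamond$ is well defined.

(i) We choose the new symbols of the two theories to be distinct. Elements can be added outside the core of any model, so $T_i^\diamond$ is stably infinite. To decide a conjunction of flat literals, guess which variables lie in the core and which of the others are equal. A literal with a variable outside the core then has a known truth value, or reduces to an equation $y=c$. What remains is a satisfiability problem for the repair of $T_i^\flat$. To obtain a strong amalgam, amalgamate the cores strongly, and add the remaining elements of both models, identifying only those of the common substructure. Then (F2) applies.

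(ii) Given a model $\cM$ of $T_1\cup T_2$, interpret each $G_f$ as the graph of $f$, the new constants arbitrarily, and $E_1,E_2$ as the whole support. By Theorem~\ref{thm:locfin}, this expands to a model $\cM^\diamond$ of $T_1^\diamond\cup T_2^\diamond$. In $\cM^\diamond$, each $\phi$ is equivalent to $\phi^\diamond$ with its fresh variables existentially quantified. This proves one direction.

Conversely, fix a model and an assignment satisfying $\phi^\diamond$. Let $\Theta_i$ consist of all true equalities and disequalities between its variables, and the true literals formed from its $T_i^\flat$-atoms. All variables lie in both cores, so $\Theta_i$ is $T_i^\flat$-satisfiable and its reading is $T_i$-satisfiable. The theories $T_1,T_2$ are disjoint and stably infinite, and the two sets fix the same arrangement of the variables. By the Nelson-Oppen lemma~\cite[Lemma~B.2]{BGR}, the union of the two readings is $T_1\cup T_2$-satisfiable. A model of it satisfies $\phi$.

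(iii) By (ii), $A^\diamond\wedge B^\diamond$ is unsatisfiable. By (i) and (F4), $\mathsf{CI}(T_1^\diamond,T_2^\diamond)$ returns an interpolant $\theta$. The component procedures that it needs can be implemented by enumeration, since the components are decidable. The formulae $A^\diamond$ and $B^\diamond$ share only the variables shared by $A$ and $B$. The equivalence noted in (ii) shows that $A\to\theta$ and $B\to\neg\theta$ are valid in $\cM^\diamond$.
\end{proof}

\end{document}
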